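# Nearly sharp lower complexity bounds for Newton methods with effective subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global iteration count of the ISTA-Newton method with effective subspaces on strongly convex Lasso problems. The method starts at the origin, uses the standard proximal stepsize, and solves its Newton subproblems exactly. For every $\varepsilon>0$ and every large $\kappa$, we construct a problem with condition number at most $\kappa$ and only $O_\varepsilon(\log\kappa)$ variables on which $\kappa^{1-\varepsilon}$ Newton steps are needed to halve the optimality gap. Each of these unit steps achieves at least 99% of its predicted decrease, so the usual backtracking safeguards accept it. For runs with descending Newton steps, neither the exponent $1$ nor the logarithmic dimension can be improved. The bound also holds for the exact Newton method with effective sets, and when short restarted FISTA phases are placed between the effective-subspace steps. In the latter case the Newton steps make FISTA almost quadratically slower.

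**Mathematics Subject Classification (2020).** 49M15, 65K05, 90C20, 90C25, 90C60

**Keywords:** Nonsmooth Newton methods, Effective subspaces, Lasso, Lower complexity bounds, Condition number

## 1. Introduction

This paper concerns the number of Newton steps needed, far from the solution, for the Lasso problem
$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\qquad f(x):=\tfrac12\|Ax-b\|^2,\quad g(x):=\lambda\|x\|_1,\tag{1.1}$$
where $A$ is injective and $\lambda>0$. This problem has a unique minimizer $\bar x$, which is tilt stable. We write $\kappa$ for the condition number of $A^TA$ and set $\operatorname{gap}(x):=\varphi(x)-\varphi(\bar x)$.

Among first-order methods, ISTA halves the gap within $\lceil\kappa\rceil$ iterations and FISTA does so within $\sqrt{8\kappa}$ iterations [3, 4]. A common way to speed them up is to follow a proximal gradient step by a Newton step on a subspace that it selects. This idea is closely related to the primal-dual active set method [10], and it underlies the manifold methods of [2]. Nghia, Vo and Vu [14] use the *effective subspace* $\operatorname{par}\partial g^*(z)$, where $z$ is the subgradient produced by the proximal step. They prove local quadratic convergence at tilt stable minimizers for every polyhedral $g$. In [15] they obtain descent directions by minimizing the Newton model over the face $\partial g^*(z)$ itself, which leads to their method with *effective sets*. Both papers report substantial acceleration in experiments. It is natural to ask whether the local theorem can be upgraded to a global bound that improves on ISTA or FISTA.

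The lower bounds known to us do not answer this question. Undamped semismooth Newton iterations can cycle [5], but descent safeguards exclude cycling. A line-search version for complementarity problems can take $n$ iterations [7], and iteration counts of active set strategies can grow under mesh refinement [16]. Exponential bounds in the tradition of Klee and Minty [11] are known for the Lasso path [12], for Wolfe's method [6], and for active set methods in convex maximization [1]. Those methods release one index at a time, whereas a proximal step releases all violated indices at once. Finally, the classical first-order lower bounds [13] are of order $\sqrt\kappa$, and they require the dimension to exceed the number of iterations.

**Our contribution.** We show that, in the worst case, the Newton steps improve the complexity of ISTA by at most a factor $\kappa^{o(1)}$. Our results apply to the following scheme, in exact arithmetic.

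> **Algorithm 1** (Proximal gradient phases with Newton steps)
>
> **Input:** $x^0\in\mathbb R^n$, an integer $T\ge1$, a variant (a) or (b), and $\alpha:=1/\|A\|^2$. For $k=0,1,\dots$:
>
> 1. Choose any $T_k\in\{1,\dots,T\}$ in variant (a), and take $T_k=1$ in variant (b). Set $v^0:=x^k$ and
> $$v^{\nu+1}:=\operatorname{prox}_{\alpha g}\big(w^\nu-\alpha\nabla f(w^\nu)\big),\qquad 0\le\nu<T_k.$$
> Here $w^\nu:=v^\nu$ for $\nu\le1$, and $w^\nu:=v^\nu+\beta_{k,\nu}(v^\nu-v^{\nu-1})$ with any $\beta_{k,\nu}\in[0,1]$ for $\nu\ge2$.
> 2. Set $y^k:=v^{T_k}$ and $z^k:=(w^{T_k-1}-y^k)/\alpha-\nabla f(w^{T_k-1})\in\partial g(y^k)$.
> 3. Let $x^{k+1}$ minimize $\varphi_k:=f+\langle z^k,\cdot\rangle$ over $\operatorname{par}\partial g^*(z^k)$ in variant (a), and over $\partial g^*(z^k)$ in variant (b).

Variant (a) with $T=1$ is the ISTA-Newton method [14, Algorithm 3]. A larger $T$ allows ISTA phases, or FISTA phases restarted after each Newton step, as in the implementation of [14, Section 5.1]. Variant (b) is [15, Algorithm 2].

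For every $\varepsilon>0$ and every large $\kappa$, we construct a problem with condition number at most $\kappa$ and $n=O_\varepsilon(\log\kappa)$. On it, both variants started at $x^0=0$ need $\kappa^{1-\varepsilon}$ Newton steps to halve the gap. The phase length $T$ may be a small power of $\kappa$, depending on $\varepsilon$. All these Newton steps decrease $\varphi$ by at least 99% of the predicted amount. On the other hand, a run with descending Newton steps halves the gap within $\min\{\lceil\kappa\rceil,3^n+1\}$ steps. Thus the exponent of $\kappa$ and the order of the dimension are both optimal. The same family gives a bound exponential in $n$, with data of polynomial length.

The construction has two layers. The first is a quadratic whose minimizers on coordinate subspaces follow a depth-first traversal of a $B$-ary tree. Its weights grow by a factor of only $4B$ per level, and this gives the exponent $1-\varepsilon$. The second layer forces Algorithm 1 to follow the traversal. Each variable is split into two coordinates, and it can move only when both belong to the effective subspace. An alternating signal expels one of the two at every iteration until the variable's turn comes.

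Two general ideas are borrowed. Resetting and replaying a smaller instance goes back to [11, 6]. Postponing a profitable change by continual distractions comes from the lower bounds for strategy and policy iteration of Friedmann [9] and Fearnley [8]. We realize both within one strongly convex quadratic of nearly optimal condition number.

Our bounds concern Algorithm 1 and are not hardness results for the Lasso. They do not cover exact line searches in variant (a), regularized or inexact Newton systems, or momentum carried across Newton steps as in [14, Algorithm 4].

## 2. Preliminaries

For a set $I$ of coordinates, $\mathbb R^I$ is the subspace of vectors supported in $I$, and $\mathbb R^I_+$ is its nonnegative orthant. Partial derivatives are written $\partial_i$, and maxima of vectors are taken componentwise. The subspace parallel to a convex set $C$ is $\operatorname{par}C$.

### 2.1. Tools from Convex Analysis

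The conjugate $g^*$ is the indicator function of $[-\lambda,\lambda]^n$. For $z$ in this cube and $I:=\{i\mid |z_i|=\lambda\}$, we therefore have
$$\operatorname{par}\partial g^*(z)=\mathbb R^I,\qquad \partial g^*(z)=\{x\in\mathbb R^I\mid z_ix_i\ge0\ \text{ for all } i\}.\tag{2.1}$$
Since $f$ is quadratic and $y^k\in\partial g^*(z^k)$, Step 3 is the Newton update of [14] or [15], written for the new point instead of the direction. The model $\varphi_k$ agrees with $\varphi$ on $\partial g^*(z^k)$. Its *predicted decrease* is
$$\operatorname{pred}_k:=\varphi_k(y^k)-\varphi_k(x^{k+1}).$$
In variant (b) this is the actual decrease of $\varphi$. In variant (a), optimality of $x^{k+1}$ gives
$$\langle\nabla f(y^k)+z^k,\ y^k-x^{k+1}\rangle=2\operatorname{pred}_k.\tag{2.2}$$

### 2.2. Upper complexity bounds

Let $\mu$ be the least eigenvalue of $A^TA$, so that $\kappa=1/(\alpha\mu)$. For $y=\operatorname{prox}_{\alpha g}(w-\alpha\nabla f(w))$, the prox-gradient inequality [3, Theorem 10.16] and strong convexity of $f$ give
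$$\varphi(y)+\frac1{2\alpha}\|y-x\|^2\le\varphi(x)+\frac{1-\alpha\mu}{2\alpha}\|w-x\|^2\quad\text{for all }x.\tag{2.3}$$
By [4, Theorem 4.4], the gap after $k$ iterations of plain FISTA is at most
$$\frac{2\|x^0-\bar x\|^2}{\alpha(k+1)^2}\le\frac{4\kappa}{(k+1)^2}\operatorname{gap}(x^0).\tag{2.4}$$
The following standard argument provides the benchmark for our lower bounds.

**Proposition 2.1** (Runs with descending Newton steps). *Suppose that a run of Algorithm 1 satisfies $\varphi(x^{i+1})\le\varphi(y^i)$ for all $i<k$. Then $\operatorname{gap}(x^k)\le(1-1/\kappa)^k\operatorname{gap}(x^0)$. Moreover, $x^k=\bar x$ if $k>3^n$.*

*Proof.* Consider the phase starting at $x^i$. Apply (2.3) with $w=x^i$ and $x=x^i+(\bar x-x^i)/\kappa$. Strong convexity of $\varphi$ then yields $\operatorname{gap}(v^1)\le(1-1/\kappa)\operatorname{gap}(x^i)$. Next apply (2.3) with $w=w^\nu$ and $x=v^\nu$ for $\nu\ge1$, and sum. Since $w^1=v^1$ and $\|w^\nu-v^\nu\|\le\|v^\nu-v^{\nu-1}\|$, we get $\varphi(y^i)\le\varphi(v^1)$. This proves the first assertion.

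If $x^k\ne\bar x$, then $x^1,\dots,x^k$ have strictly decreasing values. By (2.1), Step 3 has at most $3^n$ possible outputs. Hence $k\le3^n$. $\square$

## 3. A family of Lasso problems

Fix integers $m,T\ge1$ and $B\in\{4,16,64,\dots\}$. Set
$$\Omega:=2^mBT,\qquad\delta:=2^{-m},\qquad R_\ell:=M^6(4B)^{\ell-1}\quad(1\le\ell\le m),$$
where $M$ is the least power of $4$ with $M\ge\Omega^{C_0}$, and $C_0$ is a large absolute constant.

We write $O^*(Y)$ for a quantity whose absolute value or norm is at most $\Omega^{O(1)}Y$. The exponent is absolute and does not depend on $C_0$. Only finitely many such estimates are used. We can thus choose $C_0$ last, so that each quantity $O^*(1/M)$ below is at most $10^{-4}\delta^2$.

### 3.1. A long path of subspace minimizers

Let $\xi$ be a vector with the $2mB$ coordinates $p_{\ell a},q_{\ell a}$, where $1\le\ell\le m$ and $1\le a\le B$. We also use these names as indices, and denote the index set by $J$. If $j$ is $p_{\ell a}$ or $q_{\ell a}$, we write $R_j:=R_\ell$. Put $t_m:=1$ and $t_{\ell-1}:=\sum_ap_{\ell a}$ for $1\le\ell\le m$, and define
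$$G(\xi):=\frac12\sum_{\ell=1}^mR_\ell\sum_{a=1}^B\Big[(q_{\ell a}-t_\ell)^2+(p_{\ell a}+q_{\ell a}-t_\ell)^2\Big].\tag{3.1}$$
With $F_0:=0$ and $F_\ell:=-\sum_a\partial_{q_{\ell a}}G$, differentiation gives
$$\partial_{q_{\ell a}}G=R_\ell(p_{\ell a}+2q_{\ell a}-2t_\ell),\qquad\partial_{p_{\ell a}}G=R_\ell(p_{\ell a}+q_{\ell a}-t_\ell)+F_{\ell-1}.\tag{3.2}$$
In particular $\partial_j^2G\le2R_j$. Writing $\|\Delta\|_G^2:=\langle\nabla^2G\,\Delta,\Delta\rangle$, we obtain from the triangle and Cauchy-Schwarz inequalities that
$$\|\Delta\|_G\le\sum_j\sqrt{2R_j}\,|\Delta_j|,\qquad|\partial_jG(\xi+\Delta)-\partial_jG(\xi)|\le\sqrt{2R_j}\,\|\Delta\|_G.\tag{3.3}$$
Conversely,
$$\Delta_j=O^*\big(R_j^{-1/2}\|\Delta\|_G\big).\tag{3.4}$$
Indeed, $\frac12\|\Delta\|_G^2$ is the expression (3.1) at $\Delta$, with $t_m$ replaced by $0$. The two squares bound $|p_{\ell a}|$ by $2R_\ell^{-1/2}\|\Delta\|_G$. This bounds every $t_\ell$, and the first square then bounds $q_{\ell a}$.

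Informally, releasing $p_{\ell a}$ switches level $\ell-1$ on. Releasing $q_{\ell a}$ afterwards returns $p_{\ell a}$ and all of level $\ell-1$ to zero.

To make this precise, a *state* consists of a height $h\in\{0,\dots,m\}$ and counters $c_h,\dots,c_m\in\{0,\dots,B\}$, with $c_\ell<B$ for $\ell>h$. When $h=0$ we always take $c_0=B$. State $0$ has $h=m$ and $c_m=0$. State $k$ determines an index $j_k$ and state $k+1$ as follows.

- *Descent.* If $c_h<B$, put $j_k:=p_{h,c_h+1}$ and decrease $h$ by one. The counter at the new height is $0$, unless that height is $0$.
- *Ascent.* If $c_h=B$ and $h<m$, put $j_k:=q_{h+1,c_{h+1}+1}$. Increase $c_{h+1}$ by one, and then increase $h$ by one.

The process stops when $h=m$ and $c_m=B$. It is the depth-first traversal of the complete $B$-ary tree of depth $m$, so it has
$$N:=2(B+B^2+\dots+B^m)$$
moves. With $e_\ell:=(-1)^{m-\ell}$, the height of state $k$ satisfies $e_h=(-1)^k$.

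To state $k$ we attach the sets
$$S_k:=\{q_{\ell a}\mid\ell\ge\max\{h,1\},\ a\le c_\ell\}\cup\{p_{\ell,c_\ell+1}\mid\ell>h\},\qquad O_k:=S_{k-1}\cup\{j_{k-1}\},$$
with $O_0:=\emptyset$. If state $k$ is reached by a descent, then $O_k=S_k$. If it is reached by an ascent, then $S_k\subset O_k$ and
$$O_k\setminus S_k=\{p_{h,c_h}\}\cup\{q_{h-1,a}\mid1\le a\le B\},\tag{3.5}$$
where the second set is absent when $h=1$.

**Proposition 3.1** (The reference path). *There are points $\xi^0=0,\xi^1,\dots,\xi^N$ with the following properties.*

**(i)** *$\xi^k_j\in[\delta,1]$ for $j\in S_k$, and $\xi_j^k=0$ otherwise.*

**(ii)** *The numbers $\gamma_j^k:=\partial_jG(\xi^k)/R_j$ satisfy $|\gamma_j^k|\le2$, and they vanish for $j\in O_k$. If $k<N$, then $\gamma^k_{j_k}\le-\delta$. In particular, $j_k\notin O_k$.*

**(iii)** *$G(\xi^k)-G(\xi^{k+1})\ge\delta^2M^6/4$ for $k<N$.*

**(iv)** *$G(\xi^0)=BR_m$, $G(\xi^N)=0$, and $G(\xi^k)\ge(B+1)R_m/2$ for $k<B^m$.*

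*Proof.* Fix state $k$. Let $W_h:=2R_h(B-c_h)$, read as $0$ if $h=0$. For $\ell=h+1,\dots,m$ define
$$\eta_\ell:=\frac{R_\ell}{R_\ell+W_{\ell-1}},\qquad W_\ell:=R_\ell\big(2(B-c_\ell)-\eta_\ell\big).$$
By induction, $0\le W_\ell\le2BR_\ell$ and $\eta_\ell\in[2/3,1]$. Starting from $t_m=1$, define $\xi^k$ by
$$p_{\ell,c_\ell+1}=t_{\ell-1}=\eta_\ell t_\ell\quad(\ell>h),\qquad q_{\ell a}=t_\ell\quad(q_{\ell a}\in S_k),$$
with all other coordinates zero. For $\ell\ge h$ we have $t_\ell\in[\delta,1]$ and $F_\ell=W_\ell t_\ell$. This gives (i), and also
$$R_\ell(t_\ell-t_{\ell-1})=F_{\ell-1}\quad(\ell>h),\qquad t_\ell=F_\ell=0\quad(\ell<h).\tag{3.6}$$

By (3.2) and (3.6), the derivative $\partial_jG(\xi^k)$ vanishes on $S_k$ and on the set (3.5). The bound $|\gamma_j^k|\le2$ follows from (3.2) and $0\le F_{\ell-1}\le R_\ell/2$. Moreover, $\gamma_{j_k}^k=-t_h$ before a descent, and $\gamma_{j_k}^k=t_h-2t_{h+1}\le-t_{h+1}$ before an ascent. This proves (ii).

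By (ii), $\xi^{k+1}$ minimizes $G$ on $\mathbb R^{O_{k+1}}$. This subspace contains the line through $\xi^k$ along coordinate $j_k$. Minimization on that line decreases $G$ by at least $(\delta R_{j_k})^2/(4R_{j_k})$, which proves (iii).

The first two claims of (iv) follow by substitution. Each increment of $c_m$ takes $N/B$ moves. Hence $c_m\le B/2-1$ for $k<B^m\le N/2$. At level $m$ in (3.1), each $a>c_m+1$ contributes $R_m$, and $a=c_m+1$ contributes at least $R_m/2$. This proves the last claim. $\square$

### 3.2. Affine control signals

Both the parity of $k$ and the next index $j_k$ can be read from $\xi^k$ by affine functions.

**Proposition 3.2** (Alternating signals). *There are affine functions $\sigma_j(\xi)$, $j\in J$, with rational coefficients of size $O^*(1)$, such that for all $k<N$,*
$$\sigma_{j_k}(\xi^k)=0,\qquad(-1)^k\sigma_j(\xi^k)\ge4\quad\text{for }j\notin O_{k+1}.\tag{3.7}$$

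*Proof.* Define the affine function
$$\pi:=e_0t_0+\sum_{\ell=1}^me_\ell\Big(t_\ell-t_{\ell-1}-\frac{F_{\ell-1}}{R_\ell}\Big).$$
By (3.6), only the term of level $h$ survives at $\xi^k$. Thus $\pi(\xi^k)=e_ht_h=(-1)^kt_h$. Let $K:=4/\delta$, so that $Kt_h\ge4$. With the conventions $q_{\ell0}:=t_\ell$ and $q_{0B}:=t_0$, set
$$\begin{aligned}\sigma_{p_{\ell a}}&:=K\big[\pi-e_\ell(q_{\ell,a-1}-q_{\ell a})\big],\\ \sigma_{q_{\ell a}}&:=K^2\big[\pi-e_{\ell-1}q_{\ell-1,B}\big]+Ke_{\ell-1}(t_{\ell-1}-p_{\ell a}).\end{aligned}$$
The coefficients are $O^*(1)$. We evaluate these functions at $\xi^k$ for $j\notin S_k$.

Let $j=p_{\ell a}\notin S_k$. The difference $q_{\ell,a-1}-q_{\ell a}$ is nonzero exactly when $\ell=h$ and $a=c_h+1$, that is, when $j=j_k$. It then equals $t_h$, and $\sigma_j=0$. Otherwise $(-1)^k\sigma_j=Kt_h\ge4$.

Let $j=q_{\ell a}\notin S_k$. The number $q_{\ell-1,B}$ is nonzero exactly when $h=\ell-1$ and $c_h=B$. In that case it equals $t_h$, so $\sigma_j=(-1)^kK(t_h-p_{\ell a})$. This is $0$ if $j=j_k$ and $(-1)^kKt_h$ otherwise. If instead $q_{\ell-1,B}=0$, then $j\ne j_k$ and $(-1)^k\sigma_j\ge K^2t_h-K\ge4$. $\square$

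### 3.3. The instance and its condition number

The problem has a *pair* of coordinates $x_{j,1},x_{j,-1}$ for each $j\in J$, and one further coordinate $x_*$. Thus $n=4mB+1$. Define
$$\xi_j(x):=\frac{x_{j,1}+x_{j,-1}}{R_j},\qquad r_j(x):=x_{j,1}-x_{j,-1}-\sigma_j(\xi(x)),$$
$$\psi(x):=G(\xi(x))+M\sum_j\xi_j(x)+\frac12\sum_jr_j(x)^2,$$
and finally
$$\lambda:=M^3,\qquad f(x):=\psi(x)-\lambda\sum_j(x_{j,1}+x_{j,-1})+\frac M2x_*^2.\tag{3.8}$$
The term $r_j^2$ keeps $\xi_j$ near zero while one coordinate of the pair is fixed at zero. The term $M\sum_j\xi_j$ makes the variables in (3.5) overshoot zero slightly, so that the next proximal step removes them.

We regard $\psi$ as a function of the pair coordinates only. For $s=\pm1$,
$$\partial_{j,s}\psi=\gamma_j+sr_j,\qquad\text{where}\quad\gamma_j(x):=\frac1{R_j}\Big(\partial_jG(\xi(x))+M-\sum_{j'}r_{j'}(x)\,\partial_j\sigma_{j'}\Big).\tag{3.9}$$

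**Proposition 3.3** (Conditioning). *We have $\|\nabla^2\psi\|=O^*(1)$. Up to an additive constant, $f(x)=\frac12\|Ax-b\|^2$, where $A$ is square and nonsingular, $\|A\|^2=M$, and $\kappa=O^*(MR_m)$. The data are rational, of encoding length polynomial in $n$ and $\log T$.*

*Proof.* For a direction $d$ and $\Delta:=\xi(d)$,
$$\langle\nabla^2\psi\,d,d\rangle=\|\Delta\|_G^2+\sum_j\big(d_{j,1}-d_{j,-1}-\langle\nabla\sigma_j,\Delta\rangle\big)^2.$$
By (3.3),
$$\|\xi(d)\|_G=O^*(M^{-3}\|d\|).\tag{3.10}$$
Hence $\|\nabla^2\psi\|=O^*(1)$, which is less than $M$. If the quadratic form above is at most $1$, then (3.4) gives $d_{j,1}+d_{j,-1}=O^*(R_m^{1/2})$ and $d_{j,1}-d_{j,-1}=O^*(1)$. So $\nabla^2\psi$ is nonsingular, and its inverse is $O^*(R_m)$. It follows that $\|\nabla^2f\|=M$ and $\kappa=O^*(MR_m)$.

Since $M$ and all $R_\ell$ are powers of $4$, the function $2f$ is a rational linear function plus a sum of $n$ squares of rational affine functions. The linear parts of these $n$ functions are the rows of $A$, and $b$ is found by solving one linear system. All coefficients involved have $O(m\log B+\log T)$ bits. $\square$

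From now on $\alpha=1/M$, and we keep the additive normalization (3.8). Starting from the origin, the coordinate $x_*$ and the corresponding coordinate of $z^k$ always remain zero. We omit them from the notation.

## 4. Effective subspaces along the iterations

We now show that the effective subspaces of the instance (3.8) follow the sets $O_k$. Throughout this section, $s:=(-1)^k$.

**Definition 4.1** (Admissible sets). A set $I$ of pair coordinates is *$k$-admissible* if it contains both coordinates of every $j\in O_k$ and does not contain $(j,s)$ for any $j\notin O_k$. A *$k$-point* is the minimizer of $\psi$ over $\mathbb R^I$ in variant (a), or over $\mathbb R^I_+$ in variant (b), for some $k$-admissible $I$.

The origin is a $0$-point, with $I=\emptyset$. In both variants, a $k$-point satisfies
$$x_i\,\partial_i\psi(x)=0\quad\text{for every coordinate }i.\tag{4.1}$$
Only admissibility is passed from one iteration to the next. The errors in the estimates below therefore do not accumulate.

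**Lemma 4.2** (Tracking the reference path). *Let $x$ be a $k$-point, $0\le k\le N$. Then $r(x)=O^*(1)$ and $\nabla\psi(x)=O^*(1)$. If a coordinate of the pair $j$ vanishes, then $R_j\xi_j(x)=O^*(1)$. Moreover, every $x'$ with $\|x'-x\|\le M^2$ satisfies*
$$\xi(x')=\xi^k+O^*(M^{-3}),\qquad\gamma_j(x')=\gamma_j^k+O^*(M^{-3}),\qquad\psi(x')=G(\xi^k)+O^*(M^4).\tag{4.2}$$

*Proof.* Define $\tilde x_{j,\pm1}:=\frac12\big(R_j\xi_j^k\pm\sigma_j(\xi^k)\big)$ for $j\in S_k$, and let the other coordinates of $\tilde x$ be zero. Since $R_j\xi_j^k\ge\delta M^6$ on $S_k$, we have $\tilde x\in\mathbb R_+^I$. Also $\xi(\tilde x)=\xi^k$ and $r(\tilde x)=O^*(1)$.

Put $\Delta:=\xi(x)-\xi^k$, $E:=\|\Delta\|_G$ and $r:=r(x)$. The inequality $\psi(x)\le\psi(\tilde x)$ gives
$$\tfrac12E^2+\tfrac12\|r\|^2\le O^*(1)+|\langle\nabla G(\xi^k),\Delta\rangle|+M\sum_j|\Delta_j|.\tag{4.3}$$
The last term is $O^*(E)$ by (3.4). If a coordinate of the pair $j$ vanishes, then
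$$R_j|\xi_j(x)|=|x_{j,1}-x_{j,-1}|=|r_j+\sigma_j(\xi(x))|=O^*(1+E+\|r\|).\tag{4.4}$$
This applies to every $j\notin O_k$, and for such $j$ we have $\Delta_j=\xi_j(x)$. By Proposition 3.1(ii), the inner product in (4.3) is thus $O^*(1+E+\|r\|)$. Now (4.3) yields $E+\|r\|=O^*(1)$.

Consequently, (4.4) is $O^*(1)$ and $\psi(x)=G(\xi^k)+O^*(M)$. If $\|x'-x\|\le M^2$, then $\|\xi(x')-\xi^k\|_G=O^*(1)$ by (3.10), and $r(x')=O^*(M^2)$. The first two estimates in (4.2) follow from (3.3), (3.4) and (3.9). Taking $x'=x$ and using (3.9) gives $\nabla\psi(x)=O^*(1)$. The third estimate then follows from $\|\nabla^2\psi\|=O^*(1)$. $\square$

Let $k<N$, and abbreviate $\sigma_j(\xi(x'))$ to $\sigma_j$. Combining (4.2) with Propositions 3.1(ii) and 3.2, we find at every such $x'$ that
$$\gamma_{j_k}\pm\sigma_{j_k}\le-\delta/2,\qquad\gamma_j+s\sigma_j\ge1\quad\text{for }j\notin O_{k+1}.\tag{4.5}$$
We also note that at any point with $x_{j,s}=0$, formula (3.9) becomes
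$$\partial_{j,-s}\psi=x_{j,-s}+\gamma_j+s\sigma_j,\qquad\partial_{j,s}\psi=-x_{j,-s}+\gamma_j-s\sigma_j.\tag{4.6}$$

**Lemma 4.3** (Signs at a Newton point). *Let $x$ be a $k$-point with $k<N$.*

**(i)** *If $j\in O_{k+1}$, then each coordinate $i$ of the pair $j$ satisfies either $x_i\ge\delta/2$, or $x_i=0$ and $\partial_i\psi(x)\le-\delta/2$.*

**(ii)** *If $j\notin O_{k+1}$, then $x_{j,-s}<0$ or $\partial_{j,-s}\psi(x)>0$.*

**(iii)** *In variant (a), both coordinates of every pair $j\notin O_{k+1}$ are nonpositive and of size $O^*(M)$.*

*Proof.* Recall that $O_{k+1}=S_k\cup\{j_k\}$. We distinguish four cases.

**Case I:** $j\in S_k$. By Lemma 4.2, the sum of the two coordinates is at least $\delta M^6/2$, and their difference is $O^*(1)$. Both therefore exceed $1$.

**Case II:** $j=j_k$. Then $j\notin O_k$, so $x_{j,s}=0$. If $x_{j,-s}=0$, both derivatives in (4.6) are at most $-\delta/2$ by (4.5). Otherwise (4.1) and (4.6) give $x_{j,-s}=-\gamma_j-s\sigma_j\ge\delta/2$, and again $\partial_{j,s}\psi\le-\delta/2$.

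**Case III:** $j\notin O_k\cup\{j_k\}$. Again $x_{j,s}=0$. By (4.1), (4.5) and (4.6), either $x_{j,-s}=0$ and $\partial_{j,-s}\psi\ge1$, or $x_{j,-s}=-\gamma_j-s\sigma_j\le-1$. In both cases $x_{j,-s}=O^*(1)$.

**Case IV:** $j\in O_k\setminus S_k$. These are the indices in (3.5). Let $h$ be the height of state $k$ and put $c:=c_h$. We evaluate all coordinates $p,q$ at $\xi(x)$ and write $D_j:=\partial_jG(\xi(x))$. By (3.9) and Lemma 4.2,
$$\gamma_j=0\quad\Longrightarrow\quad D_j=-M+O^*(1).\tag{4.7}$$
From (3.2) we obtain
$$R_hp_{hc}=2D_{p_{hc}}-D_{q_{hc}}+2\sum_aD_{q_{h-1,a}},\tag{4.8}$$
$$2R_{h-1}q_{h-1,a}=D_{q_{h-1,a}}+\frac{R_hp_{hc}}{2B}+O^*(1).\tag{4.9}$$
If $h=1$, the sum in (4.8) and equation (4.9) are absent. In (4.9) we used that $p_{hc}$ is the only $p$-index of level $h$ or $h-1$ in $O_k$. All the others satisfy $R_j\xi_j=O^*(1)$ by Lemma 4.2.

*Variant (a).* Both partial derivatives vanish on each pair in $O_k$, so (4.7) applies to all these pairs. Equation (4.8) gives $R_hp_{hc}=-M+O^*(1)$ if $h=1$, and $R_hp_{hc}=-(2B+1)M+O^*(1)$ otherwise. Together with (4.9), this shows that
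$$x_{j,1}+x_{j,-1}=R_j\xi_j\le-M/2+O^*(1)\quad\text{and}\quad R_j\xi_j=O^*(M)$$
for all $j\in O_k\setminus S_k$. Since $x_{j,1}-x_{j,-1}=O^*(1)$, both coordinates are negative and $O^*(M)$.

*Variant (b).* For $j\in O_k$ both partial derivatives are nonnegative, so $\gamma_j\ge0$. If $\gamma_j>0$, then one derivative is positive. The corresponding coordinate vanishes, and so $R_j\xi_j=O^*(1)$.

We claim that $\gamma_j>0$ on $O_k\setminus S_k$. First, $D_{q_{h-1,a}}\le O^*(1)$ for every $a$. This follows from (4.7) if $\gamma_{q_{h-1,a}}=0$, and from (4.9) and $p_{hc}\ge0$ otherwise. Next, $\gamma_{q_{hc}}=0$ by Case I and (4.1). If $\gamma_{p_{hc}}=0$, then (4.7) and (4.8) would give $R_hp_{hc}\le-M+O^*(1)<0$, contradicting $x\ge0$. Hence $\gamma_{p_{hc}}>0$ and $R_hp_{hc}=O^*(1)$. If now $\gamma_{q_{h-1,a}}=0$, then (4.7) and (4.9) would give $q_{h-1,a}<0$. The claim follows.

Finally, suppose that $\partial_{j,-s}\psi=0$ for some $j\in O_k\setminus S_k$. Then $\partial_{j,s}\psi=2\gamma_j>0$, so $x_{j,s}=0$. By (4.5) and (4.6) we get $\partial_{j,-s}\psi\ge1$, a contradiction. Hence $\partial_{j,-s}\psi>0$. $\square$

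**Lemma 4.4** (The next effective subspace). *Let $x^k$ be a $k$-point with $k<N$. Then all the points $v^1,\dots,v^{T_k}$ are nonnegative and lie within distance $M^2$ of $x^k$. There is a $(k+1)$-admissible set $I$ such that $z_i^k=\lambda$ for $i\in I$ and $|z_i^k|<\lambda$ for $i\notin I$. Consequently, $\varphi_k=\psi$ on $\mathbb R^I$, and $x^{k+1}$ is a $(k+1)$-point.*

*Proof.* Put $x:=x^k$ and $\omega^\nu:=w^\nu-\alpha\nabla\psi(w^\nu)$. By (3.8), the proximal step applies soft thresholding at level $\alpha\lambda=M^2$ to the numbers $\omega_i^\nu+\alpha\lambda$. As long as all $\omega_i^\nu>-2M^2$, it returns
$$v^{\nu+1}=\max\{\omega^\nu,0\},\qquad\text{with subgradient coordinates}\quad\lambda+\min\{\omega_i^\nu,0\}/\alpha\in(-\lambda,\lambda].\tag{4.10}$$
To prove admissibility, it is thus enough to check that (4.10) applies at every step and that
$$\omega^\nu_{j,1}>0,\ \ \omega^\nu_{j,-1}>0\quad(j\in O_{k+1}),\qquad\omega^\nu_{j,-s}<0\quad(j\notin O_{k+1}).\tag{4.11}$$

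Let $\hat x:=\max\{x,0\}$. In variant (a), Lemma 4.3 gives $\hat x-x=O^*(M)$. In variant (b), $\hat x=x$. Since $\nabla\psi(x)=O^*(1)$, formula (4.10) applies for $\nu=0$, and $v^1=\hat x+O^*(1/M)$. The signs (4.11) for $\nu=0$ follow from (4.1) and Lemma 4.3(i), (ii). This settles the case $T_k=1$, and hence variant (b).

Consider the remaining steps in variant (a). By Lemma 4.3, $\hat x$ agrees with $x$ on the pairs in $O_{k+1}$ and vanishes on all other pairs. From (3.9), (4.2), (4.5) and (4.6), we get $\nabla\psi(\hat x)=O^*(1)$ and
$$\partial_{j,\pm1}\psi(\hat x)=\partial_{j,\pm1}\psi(x)+O^*(M^{-3})\quad(j\in O_{k+1}),\qquad\partial_{j,-s}\psi(\hat x)\ge1\quad(j\notin O_{k+1}).\tag{4.12}$$

Let $\Gamma=O^*(1)$ bound $\|\nabla\psi\|$ on the unit ball around $\hat x$. While $w^\nu$ lies in this ball, (4.10) applies. The positive part is nonexpansive and fixes $v^\nu$ for $\nu\ge1$, so
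$$\|v^{\nu+1}-v^\nu\|\le\|w^\nu-v^\nu\|+\alpha\Gamma.$$
Since $w^1=v^1$, induction on $1\le\nu<T_k$ gives
$$\|v^{\nu+1}-v^\nu\|\le\nu\alpha\Gamma,\qquad\|w^\nu-\hat x\|\le\|v^1-\hat x\|+\nu^2\alpha\Gamma=O^*(1/M).$$
Thus the iterates stay in the ball, and the distance bound of the lemma holds. Moreover, $\nabla\psi(w^\nu)=\nabla\psi(\hat x)+O^*(1/M)$.

By Lemma 4.3 and (4.12), each coordinate $i$ appearing in (4.11) is of one of three kinds.

- If $\hat x_i\ge\delta/2$, then $\omega_i^\nu=\hat x_i+O^*(1/M)>0$.
- If $i$ belongs to a pair in $O_{k+1}$ and $\hat x_i=0$, then $\partial_i\psi(w^\nu)<0$. Inductively, $v_i^{\nu+1}=\omega_i^\nu>w_i^\nu\ge v_i^\nu\ge0$.
- If $i=(j,-s)$ with $j\notin O_{k+1}$, then $v_i^1=0$ and $\partial_i\psi(w^\nu)>0$. Inductively, $w_i^\nu=0$, $\omega_i^\nu<0$ and $v_i^{\nu+1}=0$.

This proves (4.11). The last assertion of the lemma follows from (2.1) and (3.8). $\square$

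## 5. Lower complexity bounds

We can now prove the main result.

**Theorem 5.1** (Long runs of successful Newton steps). *There is an absolute constant $C$ with the following property. For all integers $m,T\ge1$ and all $B\in\{4,16,64,\dots\}$, there is a problem (1.1) with a nonsingular square matrix $A$ and*
$$n=4mB+1,\qquad\kappa\le(2^mBT)^C\,B^m,\tag{5.1}$$
*such that every run of either variant of Algorithm 1 from $x^0=0$ satisfies, for all $0\le k<B^m$,*

**(i)** $\varphi(y^k)-\varphi(x^{k+1})\ge0.99\operatorname{pred}_k>0$,

**(ii)** $\operatorname{gap}(x^k)>\frac12\operatorname{gap}(x^0)$.

*The data are rational, of encoding length polynomial in $n$ and $\log T$.*

*Proof.* Take the instance (3.8). Proposition 3.3 gives the encoding length and $\kappa=O^*(M^7(4B)^{m-1})$. Since $M\le4\Omega^{C_0}$ and $4^m\le\Omega^2$, this yields (5.1).

By Lemma 4.4 and induction, $x^k$ is a $k$-point for every $k\le N$. At points with $x_*=0$ we have
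$$\varphi(x)=\psi(x)+2\lambda\sum_i\max\{-x_i,0\}.\tag{5.2}$$
The second term vanishes at $y^k$ for $k<N$. By Lemma 4.3, it is $O^*(M^4)$ at $x^k$ for $k<N$. Lemmas 4.2 and 4.4 therefore show that both $\varphi$ and $\psi$ equal $G(\xi^k)+O^*(M^4)$ at $x^k$ and at $y^k$.

Let $k<B^m$, so that $k+1<N$. By Lemma 4.4 and Proposition 3.1(iii),
$$\operatorname{pred}_k=\psi(y^k)-\psi(x^{k+1})\ge\delta^2M^6/4-O^*(M^4)\ge\delta^2M^6/8.$$
By (5.2), the actual decrease differs from $\operatorname{pred}_k$ by $O^*(M^4)$. This proves (i).

The minimizer $\bar x$ has $\bar x_*=0$. In (5.2), the second term dominates any negative contribution of $M\sum_j\xi_j$ to $\psi$, so $\varphi(\bar x)\ge0$. The nonnegative point $\tilde x$ from the proof of Lemma 4.2, taken with $k=N$, gives $\varphi(\bar x)\le G(\xi^N)+O^*(M)=O^*(M)$. By Proposition 3.1(iv),
$$\operatorname{gap}(x^k)-\tfrac12\operatorname{gap}(x^0)\ge\tfrac12(B+1)R_m-\tfrac12BR_m-O^*(M^4)>0,$$
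since $R_m\ge M^6$. This proves (ii). $\square$

We say that a problem *requires $H$ successful Newton steps* if (i) and (ii) hold for all $k<H$, in every run of either variant from the origin.

**Corollary 5.2** (Dependence on the condition number and the dimension).

**(i)** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for every $\bar\kappa\ge C_\varepsilon$, some problem with $\kappa\le\bar\kappa$ and $n\le C_\varepsilon\log\bar\kappa$ requires $\bar\kappa^{1-\varepsilon}$ successful Newton steps, for all $T\le\bar\kappa^{1/C_\varepsilon}$.*

**(ii)** *For $T=1$ and every large $\bar\kappa$, some problem with $\kappa\le\bar\kappa$ and $n\le2^{O(\sqrt{\log\bar\kappa})}$ requires $\bar\kappa\,2^{-O(\sqrt{\log\bar\kappa})}$ successful Newton steps.*

**(iii)** *For every $n=16m+1$ with $m\ge1$, some problem with $\kappa\le2^{O(n)}$ and encoding length polynomial in $n$ requires $2^{(n-1)/8}$ successful Newton steps, for all $T\le2^n$.*

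*Proof.* For (i), fix $B$ so large that $(4^CB)^{1-\varepsilon/2}\le B$. Let $m$ be the largest integer with $B^C(4^CB)^m\le\bar\kappa$, and apply Theorem 5.1 with $T=2^m$. Then $\kappa\le\bar\kappa$ and $n=O_\varepsilon(\log\bar\kappa)$. For large $\bar\kappa$, maximality of $m$ gives
$$B^m\ge(4^CB)^{m(1-\varepsilon/2)}\ge\Big(\frac{\bar\kappa}{4^CB^{C+1}}\Big)^{1-\varepsilon/2}\ge\bar\kappa^{1-\varepsilon}.$$
It follows also that $2^m\ge\bar\kappa^{(1-\varepsilon)/\log_2B}$, which gives the stated range of $T$.

For (ii), let $m$ be the largest integer with $2^{3Cm+2m^2}\le\bar\kappa$, and take $B=4^m$. Then $m=O(\sqrt{\log\bar\kappa})$, $n=2^{O(m)}$ and $\bar\kappa\le2^{O(m)}B^m$. For (iii), take $B=4$ and $T=2^n$. $\square$

**Remark 5.3** (Comparison with ISTA and FISTA). By Proposition 2.1, no problem requires more than $\min\{\lceil\kappa\rceil,3^n+1\}$ successful Newton steps. Hence the exponent in Corollary 5.2(i) cannot exceed $1$, and the dimension there cannot be $o(\log\bar\kappa)$. Part (iii) is optimal up to the constant in the exponent.

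On the problems of part (i), plain FISTA halves the gap within $\sqrt{8\bar\kappa}$ iterations by (2.4). Interrupting it at short intervals by Newton steps, each followed by a restart, raises this count to at least $\bar\kappa^{1-\varepsilon}$. Estimate (2.4) also shows that some restriction on $T$ is necessary.

**Remark 5.4** (Safeguards and switching rules). By (2.2) and Theorem 5.1(i), the unit step of variant (a) passes the Armijo test with any parameter up to $0.49$. Backtracking from the unit step with this test, or with a simple decrease test, therefore leaves the first $B^m$ iterations unchanged.

The implementation in [14, Section 5.1] attempts a Newton step after three consecutive short first-order steps. Multiplying $b$ and $\lambda$ by a common positive factor scales all iterates and preserves $\kappa$. By Lemma 4.4, a small factor puts all first-order steps of the first $N$ phases below the switching threshold. In exact arithmetic and without its stopping test, that scheme is then covered by Theorem 5.1 with $T=4$.

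**Remark 5.5** (Active subspaces and stepsizes). The inequalities (4.11) are strict, so the support of $y^k$ is also $(k+1)$-admissible. Theorem 5.1 thus remains true for variant (a) if the effective subspace is replaced by the active subspace $\{x\mid x_i=0\text{ whenever }y_i^k=0\}$ used in [2].

The coordinate $x_*$ serves only to fix $\alpha$ for longer phases. When $T=1$, the proof of Lemma 4.4 works for arbitrary stepsizes in $[1/M,1]$, which may vary with $k$. One may then delete $x_*$ and use $\alpha=1/\|\nabla^2\psi\|$, which lies in this interval.

## 6. Conclusion

For strongly convex Lasso problems, we have determined the worst-case number of descending Newton steps that Algorithm 1 needs to halve the gap. It is $\kappa^{1-o(1)}$ in terms of the condition number and $2^{\Theta(n)}$ in terms of the dimension. The local quadratic convergence proved in [14, 15] therefore cannot be complemented, for these exact methods, by a global bound $\operatorname{poly}(n)\,\kappa^{\theta}$ with $\theta<1$.

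Several questions remain open. We do not know whether the factor $2^{O(\sqrt{\log\bar\kappa})}$ in Corollary 5.2(ii) can be replaced by a constant, or what the exact dependence on the phase length $T$ is. It would also be interesting to decide whether a similar bound holds when momentum is carried across the Newton steps, or when the Newton systems are regularized.
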